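# Null Values and Composite Foreign Keys about a Self-Join-Free Query: A Dichotomy for Consistent Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that violates its primary and foreign keys can be repaired by deleting tuples and by inserting missing ones, padded with null values. An answer is consistent if it holds in all such repairs. We classify the data complexity of consistent answers for Boolean self-join-free conjunctive queries, one primary key per relation, and foreign keys that are *about* the query, i.e. that are among its join conditions. The foreign keys may be composite, may overlap each other and the primary keys, and may form cycles. They are checked as in SQL. We prove that the problem is coNP-complete if one of three syntactic patterns occurs, and is in P otherwise. For the same queries and constraints, we then derive a decidable P/coNP-complete dichotomy for the classical symmetric-difference repairs of null-free databases.

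## 1 Introduction

Almost every relational schema declares primary keys and foreign keys, and data that has been merged or migrated often violates both. In [1] it was proposed to query such data without cleaning it first. A *repair* is a consistent instance at minimal distance from the given one, and *consistent query answering* (CQA) asks for the answers that hold in every repair.

In [1] a missing tuple may be inserted with arbitrary values. For keys together with general inclusion dependencies, this makes CQA undecidable [3]. In [2], Bravo and Bertossi fill the unknown values with SQL's null instead, and check constraints in the way database systems do. CQA is then decidable even for cyclic foreign keys. They state a $\Pi^p_2$-completeness result for a wide class of constraints, and sufficient conditions for membership in coNP. These bounds do not tell whether a given query over a given schema can be answered efficiently.

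For primary keys alone, Koutris and Wijsen answered that question for Boolean self-join-free conjunctive queries: CQA is in P, indeed in logspace, or it is coNP-complete [7, 8]. Hannula and Wijsen [6] added foreign keys, under the semantics of [1]. For *unary* foreign keys about the query they determined when CQA is first-order rewritable, and they found NL-complete and P-complete cases. Their classification does not cover composite foreign keys, and it does not separate polynomial time from coNP-hardness.

Here we locate the boundary between P and coNP-completeness for foreign keys of any arity. As in [6], queries are Boolean, conjunctive and self-join-free, and the foreign keys are about the query. We prove the dichotomy first for null-based repairs (Theorem 2). With nulls, all that matters about insertions is which of polynomially many fixed tuples are inserted, and cyclic references play no role. We then reduce the semantics of [1] to this one (Theorem 3), which gives the dichotomy in the setting of [6] as well.

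We build on several earlier ideas. Attacks, the splicing of valuations and the duplication of consistent atoms come from [7], whose dichotomy we use as a black box. Our gate atoms and interfering links are counterparts of the obedient atoms and block-interference of [6]. Arguing with repairs that have fewest matches is an idea from [5]. Complete proofs of all our results are in the Appendix.

## 2 Preliminaries

Every relation has a primary key, formed by its first $k\ge1$ positions. We write a semicolon after them. A *foreign key* $F[i_1,\dots,i_k]\to G$ lists distinct *source* positions of $F$, one for each key position of $G$.

An *instance* is a finite set of facts with no *null* in key positions. Two facts *conflict* if they are distinct and have the same relation and key. A *block* is a maximal set of facts with the same relation and key. An instance is *consistent* if it has no conflicts and, for each foreign key $F[\bar\imath]\to G$, every $F$-fact without *null* in $\bar\imath$ has its $\bar\imath$-values as the key of a $G$-fact. This is SQL's simple-match semantics.

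A *query* $q$ is a Boolean conjunctive query in which no relation occurs twice. Constants and repeated variables are allowed. We identify a relation with its atom $F$, and write $\mathrm{vars}(F)$ and $\mathrm{key}(F)$ for its variables and its key variables. A *match* in an instance is a valuation $\theta$ such that the instance contains $\theta(q)$ and only variables occurring once in $q$ are mapped to *null*.

**Assumption** [6]. The set $\Sigma$ of foreign keys is *about* $q$. That is, all its relations occur in $q$, and for each $F[\bar\imath]\to G$ in $\Sigma$ the terms of $F$ at $\bar\imath$ are the key terms of $G$.

Each atom $F$ gives a functional dependency $\mathrm{key}(F)\to\mathrm{vars}(F)$. For a set $S$ of variables, $\mathrm{cl}(S)$ is its closure under all these dependencies, and $\mathrm{cl}_F(S)$ is its closure under all but that of $F$. Two variables are *adjacent* if they occur in a common atom.

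Put $X_F=\mathrm{cl}_F(\mathrm{key}(F))$. The *region* $R_F$ consists of the variables connected to $\mathrm{vars}(F)\setminus X_F$ by paths that avoid $X_F$. The atom $F$ *attacks* these variables and every atom containing one of them. A *strong cycle* is a pair of atoms that attack each other and whose keys have different closures.

**Theorem 1** ([7], including its Lemma 3.6). Consider the problem whether every maximal conflict-free subset of a null-free instance satisfies $q$. It is coNP-complete if $q$ has a strong cycle, and in P otherwise. □

## 3 Repairs with Null Values

**Definition 1.** A *stub* is a fact with *null* in all its non-key positions. A *repair* of $D$ is a consistent instance that consists of facts of $D$ and stubs, and whose symmetric difference with $D$ is minimal under inclusion among such instances. $\mathrm{CQA}(q,\Sigma)$ is the problem whether every repair of a given $D$ satisfies $q$. □

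In [2] the preference for nulls is expressed through an order on instances. We impose it directly, as the repair programs of [2] do. We also read primary keys as SQL does, so two facts with the same key conflict even if they differ only where one has a null.

Each non-key attribute is declared *nullable* or not, and inputs have nulls only in nullable attributes. Our results hold for every such declaration. This covers null-free inputs. It also covers the non-conflicting NOT NULL constraints of [2], since a fact violating one is in no repair and can be dropped.

**Example 1.** Let $q_1=\{\mathit{Order}(t,o;\mathsf{open},c),\ \mathit{Cust}(t,c;n)\}$, where $t$ identifies a tenant, and let the foreign key be $\mathit{Order}[1,4]\to\mathit{Cust}$. Let $D$ consist of

$$\mathit{Order}(1,a;\mathsf{open},7),\quad \mathit{Order}(1,a;\mathsf{closed},8),\quad \mathit{Order}(1,b;\mathsf{open},8),\quad \mathit{Cust}(1,7;\mathsf{Ann}).$$

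To falsify $q_1$, a repair must keep the second fact and insert $\mathit{Cust}(1,8;\mathit{null})$. Then nothing justifies deleting the third fact, which matches with the stub. So every repair satisfies $q_1$. □

The insertion mattered because the stub could take part in a match. Call $N$ a *gate atom* if some foreign key references it and all its non-key positions hold variables occurring once in $q$. No foreign key starts at those positions and $q$ ignores them. We therefore delete them, so that *gate atoms have only key positions*.

**Definition 2.** A *link* $\lambda$ from an atom $F$, its *source*, to a gate atom $N$, its *target*, is a path of foreign keys in which all but the first have their source positions inside a primary key. The first foreign key is the *entry* of $\lambda$.

Each position of $N$ is *copied* from a position of $F$. Links with the same entry and the same copying map are identified, so there are finitely many. For an $F$-fact $t$ with no null in the source positions of the entry, $\lambda(t)$ is the $N$-fact obtained by copying. □

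Given $D$, a *gate* is a fact $\lambda(t)\notin D$ with $t\in D$. Let $E$ be $D$ together with its gates. For $t\in E$, let $c(t)$ be the set of gates among $t$ and the facts $\lambda(t)$. For a set $W$ of gates, called the *open* gates, put
$$E_W=\{t\in E\mid c(t)\subseteq W\}.$$

A *state* is a pair $(W,r)$, where $r$ is a maximal conflict-free subset of $E_W$. It *realizes* the matches in $r$, and it is *falsifying* if there are none.

A match in $E$ is *open* if all the gates among its facts are open. A set $r$ *excludes* a match if it has a fact in conflict with a fact of that match. A *certificate* is a pair $(W,r)$ such that $r\subseteq E_W$ is conflict-free and excludes every open match.

**Proposition 1.** The following are equivalent: (a) some repair of $D$ falsifies $q$; (b) there is a certificate; (c) there is a falsifying state. In particular, $\mathrm{CQA}(q,\Sigma)$ is in coNP. □

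## 4 Classifying Queries and Foreign Keys

In Example 1, a choice in one block opens a gate that affects other blocks, but only blocks of the same tenant. The following definitions measure how far such an effect can reach.

Let $\lambda$ be a link from $F$ to $N$. Let $m_\lambda$ be the set of variables at the key positions of $F$ that $\lambda$ copies, and put $X_\lambda=\mathrm{cl}_F(m_\lambda)$. Let $q_F$ be $q$ without $F$ and without the targets of links from $F$. Let $Y_\lambda$ be the set of variables connected to $\mathrm{vars}(N)\setminus X_\lambda$ by paths that avoid $X_\lambda$ and use only atoms of $q_F$.

**Definition 3.** The link $\lambda$ is *idle* if $\mathrm{vars}(N)\subseteq X_\lambda$. Otherwise it is *internal* if $\mathrm{key}(F)\subseteq X_\lambda$, and *external* if not. An external link is *separable* if both of the following hold, and *interfering* otherwise.

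1. $Y_\lambda\cap\mathrm{key}(F)=\emptyset$.
2. Each non-key position of $F$ that is not copied holds a variable that occurs once in $F$ and not in $q_F$. If the position is nullable and is not a source position of the entry, this variable occurs once in $q$. □

The region $R_\lambda$ consists of the variables connected in $q$ to $\mathrm{vars}(N)\setminus X_\lambda$ by paths avoiding $X_\lambda$. The link *attacks* these variables and every atom containing one of them. To attack a link means to attack its target.

**Definition 4.** An external link $\lambda$ from $F$ *covers* a gate atom $N'$ if there is a link $\kappa$ from $F$ to $N'$ such that:

1. Each position copied by $\kappa$ is copied by $\lambda$, or is a key position holding a constant or a variable of $X_\lambda$.
2. Each nullable source position of the entry of $\kappa$ is a source position of the entry of $\lambda$. □

Informally, opening a gate through $\lambda$ then also opens the corresponding gate of $N'$.

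**Definition 5.** A *crossing* is a pair of interfering links that attack each other, neither of which covers the target of the other.

A *relay* consists of an interfering link $G_0$, atoms $G_1,\dots,G_k$ and gate atoms $N_1,\dots,N_k$, with $k\ge1$, such that:

1. $N_1$ is the target of $G_0$, and $G_i$ has a link to $N_{i+1}$ for $1\le i<k$.
2. For $1\le i\le k$: $G_{i-1}\ne G_i$, $G_{i-1}$ attacks $G_i$, and both attack $N_i$.
3. $G_k$ has no link to $N_k$. □

**Example 2** (example 1 cont.). The link $\lambda$ from *Order* to *Cust* has $X_\lambda=\{t\}$ and $R_\lambda=\{o,c\}$. It is interfering because of the constant $\mathsf{open}$. There is no crossing or relay, and none appears if we add the atom $\mathit{Plan}(p;t)$.

Adding $\mathit{Invoice}(t,i;o)$ creates a relay with $k=1$. If instead *Order* gets a further column $s$ and a foreign key to a new atom $\mathit{Shop}(t,s)$, its two links form a crossing. Without foreign keys, all these queries are tractable. □

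**Example 3.** Take $\{\mathit{Dept}(d;e),\mathit{Emp}(e;d),\mathit{Works}(e,d)\}$, with foreign keys from the first two atoms to the third. Both links are internal, and there is no strong cycle, crossing or relay. □

**Theorem 2.** Let $q$ be a Boolean self-join-free conjunctive query, and let $\Sigma$ be a set of foreign keys about $q$, of any arities. If $(q,\Sigma)$ has a strong cycle, a crossing or a relay, then $\mathrm{CQA}(q,\Sigma)$ is coNP-complete. Otherwise it is in P. □

The criterion is decidable, since finding a relay is a reachability problem in a finite graph.

For hardness we glue copies of $q$ along the incidence graph of a propositional formula. For tractability we find a group of atoms and links that nothing outside attacks, and eliminate it using recursive calls. If the group has links but only internal ones, we repeatedly open gates that can do no harm. If it has an interfering link, we start with its gates open and repeatedly close one that no minimal solution uses.

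## 5 Repairs with Arbitrary Values

Let $\mathrm{CQA}^\oplus(q,\Sigma)$ be the corresponding problem for the semantics of [1, 6]. Instances are null-free, and a repair is any finite consistent instance whose symmetric difference with $D$ is minimal. An inserted value now triggers further foreign keys, so one insertion can make several atoms true.

Call an atom $S$ *reducible* if:

- its non-key positions hold variables that occur once in $S$, and otherwise only in targets of links from $S$; and
- the set $\mathcal T$ of other atoms containing these variables is not empty.

Obtain $(q^*,\Sigma^*)$ as follows. Add to $\Sigma$ all implied foreign keys whose source positions lie inside a primary key; these can be computed [4]. If some atom is reducible, delete its set $\mathcal T$ and the foreign keys from and to $\mathcal T$, and start again.

**Theorem 3.** Let $q$ be a Boolean self-join-free conjunctive query, and let $\Sigma$ be a set of foreign keys about $q$, of any arities. Then $\mathrm{CQA}^\oplus(q,\Sigma)$ is polynomial-time many-one equivalent to $\mathrm{CQA}(q^*,\Sigma^*)$ with no nullable attributes. Hence it is in P or coNP-complete, according to the criterion of Theorem 2 for $(q^*,\Sigma^*)$. □

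## 6 Conclusions

For Boolean self-join-free conjunctive queries with foreign keys about the query, CQA under primary and foreign keys is in P or coNP-complete. This holds for all arities and for both repair semantics. Foreign keys add two sources of hardness to the strong cycles of [7]: crossings and relays.

We have not treated self-joins, additional UNIQUE constraints, or foreign keys that are not about the query. Nor have we determined which of the tractable cases with composite foreign keys are first-order rewritable.

## Appendix A: Proof of Proposition 1

(a)⇒(b). Let the repair $D'$ falsify $q$. Let $W$ be the set of gates in $D'$, and put $r=D'\cap E$. A consistent instance containing $t$ contains every $\lambda(t)$, so $r\subseteq E_W$.

Suppose an open match $\theta$ is not excluded. Add $\theta(q)$ to $D'$ and remove the facts in conflict with it, none of which is in $D$. The set $\theta(q)$ satisfies $\Sigma$, and no key value disappears, so the result is consistent. The facts of $\theta$ are in $D$ or already in $D'$, so the symmetric difference has not grown. By minimality the result is $D'$, which then satisfies $q$, a contradiction.

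(b)⇒(c). Extend $r$ to a maximal conflict-free subset of $E_W$.

(c)⇒(a). Let $(W,r)$ be falsifying. If $t\in r$, then $c(\lambda(t))\subseteq c(t)$, so $\lambda(t)\in r$. Add stubs to $r$ until $\Sigma$ holds, obtaining $J$. Stubs trigger only foreign keys inside their keys, so no added stub belongs to a gate atom, and hence none is in a match. Thus $J$ is consistent, falsifies $q$, contains $r$, and contains no gate outside $W$.

Let $J'$ be consistent with $J\cap D\subseteq J'\subseteq J\cup D$. Any $t\in J'\cap D$ has $c(t)\subseteq W$. Its block therefore contains a fact of $r\cap D\subseteq J'$, and that fact must be $t$. So $J'\subseteq J$. Some repair is such a $J'$, and it falsifies $q$. □

## Appendix B: The Lower Bound in Theorem 2

**Strong cycles.** Take an input of the problem in Theorem 1. Repeatedly delete any block that has a fact in no match. This preserves the answer. The resulting instance has no gates, so Proposition 1 gives the reduction.

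**Relays and crossings.** Let $\lambda$ be the link of the relay, or let $\lambda,\lambda'$ be the links of the crossing, with targets $N,N'$. For a crossing put $k=1$.

We reduce from satisfiability of CNF formulas whose incidence graph has girth above a large constant depending on $q$ and $k$. This problem is NP-hard: replacing an occurrence of a literal $\ell$ by a new variable $p$ and adding the clause $\neg p\vee\ell$ subdivides an edge.

Build an edge-labelled graph as follows.

- Each propositional variable and each clause has a *hub*.
- Each occurrence gives a path from the variable's hub through new vertices $v_1,\dots,v_k$ to the clause's hub. Its labels are $\lambda,G_1,\dots,G_k$ for a relay, and $\lambda,\lambda'$ for a crossing.
- Each pair of a positive and a negative occurrence of one variable gives a *leaf*, attached to that variable's hub with label $\lambda$. Its *partners* are the vertices $v_1$ of the two occurrences.
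- For a crossing, each clause hub also has a leaf, attached with label $\lambda'$. Its partners are the vertices $v_1$ of the clause's occurrences.

A query variable is *global* if it lies in $X_A$ for every label $A$. It gets one value at all vertices. For any other variable $u$, a *$u$-component* is a component of the subgraph of edges whose label $A$ has $u\in X_A$. Let $v(u)$ be a constant naming $u$ and the $u$-component of $v$.

These components have bounded diameter. By the girth, two vertices agree on a set $S$ containing a non-global variable iff they are joined by a path all of whose labels $A$ have $S\subseteq X_A$.

Each vertex $v$ other than a hub contributes the *vertex facts* $v(q)$. We *designate* the facts $v_i(N_i)$ for a relay, and $v_1(N),v_1(N')$ for a crossing. Both labels at the vertex attack the designated atom, so a designated fact belongs to no other vertex.

Let $g$ be a leaf whose label is a link $\mu$ from $F$, and let $v$ be a partner of $g$. The *escape* from $g$ to $v$ is the $F$-fact with

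- the key of $g(F)$;
- the values of $v(F)$ at the non-key positions copied by $\mu$;
- *null* at the nullable positions that are not source positions of the entry of $\mu$;
- new, distinct constants elsewhere.

Let $D$ consist of the vertex facts, the escapes, and all facts $\kappa(t)$ for escapes $t$, with the designated facts omitted. Its gates are exactly the designated facts. We make three observations.

*(1) The only blocks with several facts are: a fact $g(F)$ with the escapes from $g$; and, for a relay, the pairs $\{v_i(G_i),v_{i+1}(G_i)\}$ with $i<k$, and the facts $v_k(G_k)$ of one clause.*

Indeed, $X_A$ is closed under the dependency of an atom $H$ unless $A=H$. So conflicting vertex facts of $H$ are joined by a path containing an edge labelled $H$. The labels next to $G_i$ on an occurrence path differ from $G_i$ and attack it, so their sets $X_A$ do not contain $\mathrm{key}(G_i)$. Finally, the key of $g(F)$ has a value private to $g$, because $\mu$ is external.

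*(2) An escape $t$ from $g$ to $v$ has $c(t)=\{\mu(t)\}$, where $\mu(t)$ is the fact of $v$ for the target of $\mu$. Moreover, $t$ is in no match.*

If $\kappa(t)$ is a gate, it is defined and has neither new constants nor values private to $g$. Then $\kappa$ witnesses that $\mu$ covers its target, and $\kappa(t)$ is a fact of $v$. In a crossing, $\mu$ does not cover the other target. This gives the first claim.

If condition 2 of Definition 3 fails for $\mu$, the null or new constant at the offending position prevents a match. If condition 1 fails, a path in $q_F$ avoiding $X_\mu$ leads from a key variable of $F$ to a variable of the target. A match containing $t$ gives the first variable a value private to $g$. Among the facts of $q_F$, only those of $g$ contain such values, so the last variable also gets the value of $g$. But $t$ gives it the value of $v$.

*(3) For every match $\theta$ there is a vertex $v$, not a hub, such that $\theta(H)=v(H)$ for every atom $H$ attacked by all labels at $v$.*

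By (2), $\theta$ maps the sources of $\lambda$ and $\lambda'$ to vertex facts. It therefore does so for the targets of all their links, and hence for all atoms. For each atom $H$, choose a vertex $w(H)$ contributing $\theta(H)$.

Consider the atoms connected to the target of $\lambda$ through non-global variables. They include all atoms attacked by a label. If two of them share a non-global variable $u$, their vertices lie in one $u$-component. So these vertices and components lie in the interior of a ball of bounded radius, which is a tree.

An edge labelled $A$ lies in no $u$-component with $u\in R_A$. Since $R_A$ is connected, all atoms attacked by $A$ have their vertices on one side of this edge. Orient the edge towards that side, and let $v$ be a sink of the tree. Then $v$ is interior, and $w(H)=v$ for each $H$ attacked by all labels at $v$. Such an $H$ exists, so $v$ is not a hub.

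**From an assignment to a certificate.** For a relay, open all gates on the paths of false occurrences. Put into $r$ the facts $v_{i+1}(G_i)$, $i<k$, of these paths, and $v_k(G_k)$ for one true occurrence in each clause. The latter facts have no gates, since $G_k$ has no link to $N_k$.

For a crossing, open $v_1(N)$ for false occurrences and $v_1(N')$ for true ones. At each clause leaf, put into $r$ an escape to a true partner.

In both cases, at each variable leaf put into $r$ the escape to its false partner. By (1) and (2), $r$ is a conflict-free subset of $E_W$.

Let $\theta$ be an open match, and take $v$ from (3). If $v$ is a leaf, an escape excludes $\theta$. Otherwise $\theta$ contains the designated facts of $v$. For a crossing this is impossible. For a relay, $v=v_i$ lies on a false path, and $\theta$ contains $v_i(G_i)$, which conflicts with $r$.

**From a certificate to an assignment.** The match of a leaf has no gates, so $r$ contains an escape from each leaf. Hence, for each propositional variable, the gate at $v_1$ for the target of $\lambda$ is open on all its positive occurrences or on all its negative ones. Choose the truth values so that this gate is open on all false occurrences.

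Suppose that some clause is false. For a crossing, the escape from its leaf opens the second gate of some $v_1$. The match $v_1$ is then open, and by (1) it cannot be excluded.

For a relay, consider any occurrence in the clause. By (1), excluding $v_1$ forces $v_2(G_1)\in r$, which opens $v_2$, and so on. Finally $v_k$ is open and can be excluded only in the clause's $G_k$-block. This holds for every occurrence in the clause, but no fact of that block excludes its own occurrence. □

## Appendix C: The Upper Bound in Theorem 2

Assume that there is no strong cycle, crossing or relay. We decide whether there is a falsifying state. After computing all $\lambda(t)$, replace each occurrence of *null* by a new constant. This does not affect which sets of facts are matches. From now on we transform the query, its links and the set $E$ with its gates directly. Links keep their types.

We often use the following *agreement principle*. If two matches agree on $S$, and their facts do not conflict for any atom used in a derivation from $S$, then they agree on all derived variables.

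### C.1 Idle and separable links

**Lemma 1.** Let $\lambda$ be a separable link from $F$ to $N$, with $X=X_\lambda$ and $Y=Y_\lambda$.

(a) $X\cup Y$ is closed and $Y\subseteq R_F$. No other atom both attacks $F$ and is attacked by $F$.

(b) Every non-idle link $\mu$ into $N$ is separable with source $F$, or is interfering. In the latter case $F$ and $\mu$ attack each other, and $R_\lambda\subseteq R_F\cup R_\mu$.

(c) $\lambda$ covers every gate atom $N'$ with $\mathrm{vars}(N')\subseteq X\cup Y$ to which $F$ has a link.

*Proof.* Call the variables at uncopied non-key positions of $F$ *loose*. They are in neither $X_F$ nor $Y$.

(a) $X$ is closed, since $\mathrm{key}(F)\not\subseteq X$. An atom of $q_F$ that meets $Y$ has all its variables in $X\cup Y$, and its key meets $Y$. As $\mathrm{key}(F)$ misses $Y$, it follows that $X\cup Y$ is closed and that $X_F$ misses $Y$. Hence $R_F$ consists of $Y$ and the loose variables.

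Let $G\ne F$ attack $F$ and be attacked by $F$. It is not a gate atom, so it lies in $q_F$ and meets $Y$. The closure of its key is then inside $X\cup Y$, which does not contain $\mathrm{key}(F)$. This is a strong cycle.

(b) If $\mu$ is internal or separable, its source attacks $N$, and so does $F$. By (a) the source is $F$. Then $\mu$ is not internal, since $X_\mu\subseteq X\cup Y$.

Let $\mu$ be interfering. Both $F$ and $\mu$ attack $N$, so they attack each other. A path avoiding $X$ can leave $Y$ only by stepping to a variable of $F$. So each variable of $R_\lambda\setminus Y$ is connected to $F$ by a path avoiding $X\cup Y\supseteq X_\mu$, and lies in $R_\mu$.

(c) A link from $F$ to $N'$ copies no loose variable, and the key variables it copies are in $X$. Variables at non-key source positions of a foreign key occur twice in $q$. So condition 2 of Definition 3 gives condition 2 of Definition 4. □

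**Lemma 2.** We may assume that no link is idle, that every gate atom is the target of a link, and that every separable link shares its target with an interfering link.

*Proof. Step 1.* Delete the idle links, keeping $E$ and its gates. Old certificates remain certificates.

Conversely, let $(W,r)$ be a new certificate. Call a fact *costly* if its old set $c(t)$ is not inside $W$. For this $W$, choose $r$ with fewest costly facts and, subject to that, maximal. Each costly $t\in r$, say of atom $F$, is the only fact of $r$ excluding some open match $\theta_t$. By maximality, all facts of $\theta_t$ other than $\theta_t(F)$ are in $r$.

Now open all the old gates of the facts of $r$, and suppose an open match $\theta$ is not excluded. It contains a gate $\lambda(t)\notin W$, with $t\in r$ costly and $\lambda$ idle. Then $\theta$ and $\theta_t$ agree on $m_\lambda$, hence on $X_\lambda$, hence on the target of $\lambda$. So $\lambda(t)\in W$, a contradiction.

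*Step 2.* Suppose that $N$ has incoming links, all of them separable. By Lemma 1(b) they have one source $F$. Add an all-key *private* atom $\hat N$ with the terms of $F$, and the link from $F$ to $\hat N$ that copies every position. This link is internal.

For each $F$-fact $t$ add its copy $\hat t$. Call $t$ *costly*, and make $\hat t$ a gate, iff $c(t)$ contains an $N$-fact. Then delete the links into $N$ and make all $N$-facts ordinary. No set $X_A$ or region changes.

An old certificate gives a new one by opening the private gates of the facts of $r$. Conversely, take a new certificate. We may assume that its open private gates are exactly those of $r$. With the other gates fixed, choose $r$ as in Step 1. For a costly $t\in r$ we again obtain $\theta_t$. The fact $\theta_t(F)$ conflicts with $t$, so it is not costly, and the other facts of $\theta_t$ are in $r$.

In the old system, open the $N$-gates of the facts of $r$, and suppose an open match $\theta$ is not excluded. Then $\theta(N)=\lambda(t)$ for a costly $t\in r$, and $\theta$ agrees with $\theta_t$ on $X_\lambda$. Let $\eta$ agree with $\theta$ on $Y_\lambda$, with $t$ on the loose variables, and with $\theta_t$ elsewhere.

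Then $\eta(F)=t$, and each atom of $q_F$ is mapped as by $\theta$ or by $\theta_t$. By condition 2 of Definition 3, every original link $\kappa$ from $F$ is defined at $t$, so $\eta$ maps its target to $\kappa(t)\in E$. If $\kappa$ is still present, this fact is not a closed gate, because $t\in r$. If $\kappa$ was idle, the variables of its target lie in $X_F$, where $\eta=\theta_t$. Private atoms follow their sources. So $\eta$ is an open match of the new system that is not excluded, a contradiction.

*Step 3.* If no link enters a gate atom, its gates can stay closed. Delete them and treat the atom as ordinary. □

### C.2 Moves

An *attacker* is a link, or an atom with nonempty region. Let a state realize $\theta$. A *move at $\theta$* is one of the following.

- *Pick* a fact $t$ in conflict with some $\theta(F)$: replace $\theta(F)$ by $t$ and open $c(t)$. This *involves* $F$ and the links $\lambda$ for which $\lambda(t)$ is newly opened.
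- *Close* a gate $g$ of $\theta$: close it and drop the facts $t$ with $g\in c(t)$. This *involves* the links into the atom of $g$.

In both cases we then extend $r$ arbitrarily to obtain a state.

If a state $\tau$ does not realize $\theta$, we can move *towards $\tau$*. We close a gate of $\theta$ that is closed in $\tau$ or, if there is none, pick a fact of $\tau$ in conflict with $\theta$. A pick increases the number of facts shared with $\tau$ and opens only gates of $\tau$. A closing loses no shared fact. So every sequence of such moves is finite.

**Lemma 3.** Every match realized after a move agrees with a match realized before it, outside the regions of the attackers involved. If a pick of $t$ involves no external link, every newly realized match contains $t$ and agrees with $\theta$ on $X_F$.

*Proof.* Let $\theta'$ be realized after the move, and let $\theta'(G)$ be a fact not in the old state. We claim that, for some involved attacker $A$, the matches $\theta,\theta'$ agree on $X_A$ and differ on a variable of $\mathrm{vars}(G)\cap R_A$.

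In a pick, all facts of $\theta$ but $\theta(F)$ remain. If $\theta'(G)=t$, take $A=F$. Otherwise $c(\theta'(G))$ contains a newly opened gate $\lambda(t)=\theta'(N)\ne\theta(N)$. The matches agree on $m_\lambda$, hence on $X_\lambda$, and $\mathrm{vars}(N)\subseteq\mathrm{vars}(G)$. Take $A=\lambda$. If $\lambda$ is internal, then $X_\lambda=X_F$ and so $\theta'(F)=t$. This also proves the second assertion.

In a closing, $\theta'(G)$ replaces a fact $t$ with $\lambda(t)=g=\theta(N)$. So the matches agree on $m_\lambda$. As $\lambda$ is not idle, no atom inside $X_\lambda$ contains $\mathrm{vars}(N)$, and the facts of $\theta$ for these atoms remain. So the matches agree on $X_\lambda$, while $\theta'(N)\neq g$. Take $A=\lambda$.

Now consider the adjacency graph on the variables where $\theta$ and $\theta'$ differ. Let $L$ be the union of its components that meet an atom $G$ as above. By the claim, $L$ lies in the involved regions. Let $\theta''$ be $\theta$ on $L$ and $\theta'$ elsewhere. It maps each atom either as $\theta$ does or to an old fact of $\theta'$, so it was realized before. □

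Call the restriction of a match to a set $V$ of variables its *$V$-value*.

**Corollary 1.** Suppose no attacker attacks a variable of $V$, and for each $V$-value some state does not realize it. Then there is a falsifying state.

*Proof.* Start from any state. Remove a realized value by moving, at its matches, towards a state that does not realize it. No new $V$-value appears. Repeat. □

### C.3 An unattacked group

For an atom $A$ put $F_A=A$ and $\mathrm{core}(A)=\mathrm{vars}(A)$. For a link $A$, let $F_A$ be its source and $\mathrm{core}(A)$ the set of variables of its target. Put $Z_A=\mathrm{cl}(\mathrm{core}(A))$, which contains $X_A$.

The region of a link contains that of its source. An internal link has the same sets $X$, $R$ and $Z$ as its source.

**Lemma 4.** If there is a link, there is a nonempty set $\mathcal K$ of attackers, none of them a separable link, such that:

(a) $\mathcal K$ contains every attacker, other than a separable link, that attacks a member of $\mathcal K$.

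(b) For $A,B\in\mathcal K$, either $A$ attacks $B$ or $\mathrm{core}(B)\subseteq X_A$.

(c) The sets $Z_A$, $A\in\mathcal K$, have a greatest member $Z$, and $Z_A=Z$ for all atoms and internal links in $\mathcal K$.

*Proof.* We disregard separable links throughout. Let $u\notin X_A$ be derived from a set $S$. Following the derivation backwards gives a path avoiding $X_A$ from $u$ to $S$, unless we reach a step that uses $F_A$ with $\mathrm{key}(F_A)\subseteq X_A$. In that case $u\in R_A$. This yields:

- **(F1)** If $A$ attacks $B$, then $Z_B\subseteq X_A\cup R_A$. This includes $B=A$.
- **(F2)** Let $A$ attack a variable of $Z_B$. If $A$ is an external link, or $Z_A\not\subseteq Z_B$, then $A$ attacks $B$.
- **(F3)** If $A$ attacks $B$ but $B$ does not attack $A$, then $R_B\subsetneq R_A$.

For (F3), the derivation of $X_A$ does not use $F_B$. So a variable of $R_B\cap X_A$ would make $B$ attack $A$. Thus $R_B$ is connected, avoids $X_A$ and meets $\mathrm{core}(B)$, whence $R_B\subseteq R_A$. Only $R_A$ meets $\mathrm{core}(A)$.

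The absence of the three patterns gives:

- **(F4)** If $A$ and $B$ attack each other, then $Z_A$ and $Z_B$ are comparable. If $Z_A\subsetneq Z_B$, then $A$ is interfering and $\mathrm{core}(A)\subseteq\mathrm{vars}(F_B)$.

If neither is interfering, then $Z_A=Z_B$, as there is no strong cycle. If only $A$ is, then $F_B$ has a link to the target of $A$, as there is no relay with $k=1$. If both are, one covers the target of the other, as there is no crossing. From (F1) and (F4) we get:

- **(F5)** If $A$ attacks $B$, and $B$ and $C$ attack each other, then $\mathrm{core}(C)\subseteq X_A\cup R_A$.

Join two attackers when they attack each other. Let $\mathcal K$ be the component of an attacker $A_0$ with a largest region.

(a) Suppose $C\notin\mathcal K$ attacks $B\in\mathcal K$. By (F3), $C$ attacks all neighbours of $B$. Continuing, we get $R_{A_0}\subsetneq R_C$, which is impossible.

(b) Take a violating pair $(A,C)$ with a shortest connecting path $A,B_1,\dots,B_n,C$. Clearly $n\ge1$. By (F5), $A$ does not attack $B_n$, so $\mathrm{core}(B_n)\subseteq X_A$. Thus $C$ attacks a variable of $Z_A$. By (F1), $Z_C\not\subseteq Z_A$, so $C$ attacks $A$ by (F2). By (F3), $C$ attacks $B_1$.

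By minimality, either $B_1$ attacks $C$ or $\mathrm{core}(C)\subseteq X_{B_1}\subseteq Z_{B_1}$. By (F5) or (F1), respectively, $(A,C)$ is not a violating pair.

(c) By (b) and (F4), the sets $Z_A$ form a chain. Suppose $A$ is not interfering and $Z_A\ne Z$. On a path from $A$ to a member with closure $Z$, take the first $C$ with $Z_C\supsetneq Z_A$. It attacks its predecessor, hence $A$ by (F2). By (b), $A$ attacks $C$. This contradicts (F4). □

Write $\mathcal C$ for the set of atoms in $\mathcal K$. An internal link is in $\mathcal K$ iff its source is in $\mathcal C$. By Lemma 1(b):

(†) If a separable link attacks a member of $\mathcal K$, then an interfering link with the same target is in $\mathcal K$.

### C.4 The algorithm

We use induction on the number of attackers. If there are no links, there are no gates, and Theorem 1 applies. Otherwise take $\mathcal K$ from Lemma 4. We use three operations.

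- *Freezing* a set $\mathcal N$ of gate atoms at a set $W^*$ of their gates. Delete the facts $t$ for which $c(t)$ has an $\mathcal N$-gate outside $W^*$, make the gates in $W^*$ ordinary facts, and delete the links into $\mathcal N$. The new states are the old ones whose open $\mathcal N$-gates are exactly $W^*$.
- *Duplicating* an atom that has no links and no conflicts. Add a copy with a new relation name and the same facts. Neither copy is an attacker.
- *Filtering* on a set $V\subseteq Z$ that only atoms of $\mathcal C$ attack. Add an all-key atom on $V$, holding a chosen set of $V$-values.

None of these changes $X_A$ or $R_A$ for a remaining attacker. For filtering this follows from (F1). So the properties established above persist. Each case below makes polynomially many recursive calls on instances of polynomial size.

#### Case 1: $\mathcal K$ has no links

Let $V=\mathrm{vars}(\mathcal C)$. By (†), no link starts in $\mathcal C$, and only atoms of $\mathcal C$ attack $V$.

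Call a $V$-value $\alpha$ *bad* if no state is falsifying once the $\mathcal C$-facts are replaced by $\alpha(\mathcal C)$. This is decided recursively, after duplicating the atoms of $\mathcal C$.

There is a falsifying state iff some maximal conflict-free set $s$ of $\mathcal C$-facts contains no $\alpha(\mathcal C)$ with $\alpha$ bad. Necessity is clear. For sufficiency, fix $s$, duplicate, and apply Corollary 1.

To decide whether $s$ exists, take all $\mathcal C$-facts, the remaining facts of one arbitrary state, and a filter holding the bad values. A maximal conflict-free subset of this instance satisfies the filtered query iff its $\mathcal C$-part contains a bad value. So Theorem 1 applies.

#### Case 2: $\mathcal K$ has links, all internal

Let $\mathcal N$ be the set of their targets, and let $V=\mathrm{vars}(\mathcal C)$. By Lemma 4(a) and (†), the links in $\mathcal K$ are exactly those from $\mathcal C$, and exactly those into $\mathcal N$.

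Call a block *firm* if it has a fact $t$ with $c(t)=\emptyset$. Apply the following rule as long as possible.

> Let $g$ be a gate of $N\in\mathcal N$. Suppose that every match $\theta$ containing $g$ has $\theta(F)$ in a firm block, for some $F$ with a link to $N$. Then make $g$ an ordinary fact.

The rule preserves the answer. A falsifying state with $g$ closed has, in that firm block, a fact other than $\theta(F)$. So it remains a certificate when $g$ is opened.

When the rule no longer applies, freeze $\mathcal N$ at $\emptyset$ and recurse. To justify this, let $\tau$ be falsifying. Among the states with no open $\mathcal N$-gate, call those realizing fewest $V$-values *optimal*. We show that they realize none.

Two kinds of move at a match $\theta$ preserve optimality.

- A closing, or a pick outside $\mathcal C$, adds no $V$-value by Lemma 3. So it leaves the set of realized values unchanged.
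- A pick of a $\mathcal C$-fact $t$ with $c(t)=\emptyset$ destroys the value of $\theta$. All new matches contain $t$, so they agree on $Z\supseteq V$. The new state is therefore optimal, and it does realize a match containing $t$.

Let $\mathcal B$ be the set of those $F\in\mathcal C$ for which some optimal state realizes a match whose $F$-block has a fact $t$ with a gate $\lambda(t)$. Fix such a link $\lambda_F$ for each $F\in\mathcal B$. If $\mathcal B=\emptyset$, all moves from optimal states towards $\tau$ preserve optimality. They end in a falsifying state, as required.

Suppose $\mathcal B\ne\emptyset$. Let $\mathrm{cl}^-$ be closure under the dependencies of the atoms outside $\mathcal B$. Let $U$ be inclusion-minimal among the sets $\mathrm{cl}^-(m_{\lambda_F})$.

If $S\subseteq U$ and $\mathrm{cl}(S)=Z$, then $\mathrm{cl}^-(S)$ contains the key of some $F\in\mathcal B$, since otherwise it would be closed and equal to $Z$. Minimality then gives $\mathrm{cl}^-(m_{\lambda_F})=\mathrm{cl}^-(S)=U$. In particular we can fix $F\in\mathcal B$ with $\mathrm{key}(F)\subseteq U=\mathrm{cl}^-(m_{\lambda_F})$.

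Take the optimal state and the gate that witness $F\in\mathcal B$. As the rule does not apply, some match $\xi$ contains this gate and has $\xi(F)$ in a block that is not firm.

We maintain an optimal state and a realized match $\theta$ that agrees with $\xi$ on a set $S\subseteq U\cap V$ with $\mathrm{cl}(S)=Z$. Initially $S=m_{\lambda_F}$. While $\theta$ and $\xi$ differ on $U$, their facts conflict for some $H\notin\mathcal B$ with $\mathrm{vars}(H)\subseteq U$. Pick $\xi(H)$.

- If $H\notin\mathcal C$, the $V$-value of $\theta$ is still realized, and we keep $S$.
- If $H\in\mathcal C$, then $c(\xi(H))=\emptyset$ because $H\notin\mathcal B$. Some realized match contains $\xi(H)$, and we put $S=\mathrm{key}(H)$.

Each atom is treated at most once. At the end, $\theta(F)$ is in the block of $\xi(F)$ and has no gates. So that block is firm, a contradiction.

#### Case 3: $\mathcal K$ has an interfering link

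Let $\mathcal N$ be the least set that contains the targets of the interfering links in $\mathcal K$, and the target of every link that attacks an atom of $\mathcal N$. Put $V=\mathrm{vars}(\mathcal N)$. By Lemma 4(a) and (†), each atom of $\mathcal N$ is the target of a link in $\mathcal K$. Moreover:

(‡) A link with target outside $\mathcal N$ does not attack $V$. If it attacks a member of $\mathcal K$, it is internal and starts in $\mathcal C$.

**Claim 1.** An atom that attacks $N\in\mathcal N$ has a link to $N$.

*Proof.* There is a chain $N_1,\dots,N_k=N$, where $N_1$ is the target of an interfering link $G_0\in\mathcal K$, and each $N_{i+1}$ is the target of an internal link whose source $G_i$ attacks $N_i$. Choose a counterexample $G_k$ with $k$ least.

For $1\le i<k$, the atom $G_i$ then has a link to $N_i$, so $G_{i-1}$ attacks $G_i$. Also $G_{i-1}\ne G_i$, or the chain could be shortened. Clearly $G_{k-1}\ne G_k$.

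Next, $G_{k-1}$ attacks $G_k$. For $k=1$ this follows from (F2) and Lemma 4(c). For $k>1$, suppose it does not. By (F3), $G_k$ attacks $N_{k-1}$, so it has a link to $N_{k-1}$, and $G_{k-1}$ attacks it after all.

By Lemma 1(a), no $N_i$ is private. A link from $G_k$ to $N_k$ would not be idle, so none was deleted. Thus the original $(q,\Sigma)$ has a relay, a contradiction. □

An external link $\lambda$ *dominates* $N'$ if $\mathrm{vars}(N')\subseteq X_\lambda$ or $\lambda$ covers $N'$. In both cases $\mathrm{vars}(N')\subseteq Z_\lambda$.

**Claim 2.** Every nonempty $M\subseteq\mathcal N$ has a member $N$ such that each external link into $N$ dominates all of $M$.

*Proof.* If some member has no external link, take it. Otherwise every member has an interfering link. Write $N\succeq N'$ if all external links into $N$ dominate $N'$. We show that $\succeq$ is a total preorder on $M$, and then take a greatest member.

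Let $\lambda$ be a separable link into $N$, and suppose an interfering link into $N$ dominates $N'$. Then $\mathrm{vars}(N')\subseteq X_\lambda\cup Y_\lambda$. Either $\mathrm{vars}(N')\subseteq X_\lambda$, or the source of $\lambda$ attacks $N'$. In the latter case $\lambda$ covers $N'$, by Claim 1 and Lemma 1(c). So only interfering links matter for $\succeq$.

Of any two interfering links in $\mathcal K$, one dominates the target of the other, by Lemma 4(b) and the absence of crossings. Hence $\succeq$ is total.

For transitivity, let $\lambda$ dominate $N'$, and let $N'\succeq N''$. If $\mathrm{vars}(N')\subseteq X_\lambda$, then $\mathrm{vars}(N'')\subseteq X_\lambda$, as $X_\lambda$ is closed. Otherwise the link $\kappa$ witnessing that $\lambda$ covers $N'$ has $X_\kappa\subseteq X_\lambda$. So $\kappa$ is external and dominates $N''$, and by Definition 4 so does $\lambda$. □

The algorithm maintains a set $W^*$ of $\mathcal N$-gates, initially all of them. Call a state *admissible* if its open $\mathcal N$-gates lie in $W^*$, and *full* if they are exactly $W^*$. The invariant is that, if there is a falsifying state, there is an admissible one.

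Call a set $\Omega$ of $V$-values *unavoidable* if every full state realizes a value in $\Omega$. This is decided recursively, by freezing $\mathcal N$ at $W^*$ and filtering on $V$. Repeat the following steps.

1. If the set of all $V$-values is not unavoidable, report that a falsifying state exists.
2. Otherwise compute an inclusion-minimal unavoidable set $\Omega$, and take $\nu\in\Omega$. Let $M$ be the set of those $N\in\mathcal N$ for which $\nu(N)$ is a gate.
3. If $M=\emptyset$, report that no falsifying state exists.
4. Otherwise take $N\in M$ from Claim 2 and remove $\nu(N)$ from $W^*$.

By minimality of $\Omega$, some full state $\sigma$ realizes $\nu$ and no other value in $\Omega$. So $\nu(N)\in W^*$, and the loop terminates. Call a match with value in $\Omega$ an *$\Omega$-match*. Call a $V$-value *$\tau$-open* if its $\mathcal N$-gates are open in $\tau$. The next two claims justify steps 3 and 4.

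**Claim 3.** If $\tau$ is admissible and falsifying, no value in $\Omega$ is $\tau$-open.

*Proof.* Suppose one is. Start from a full state that realizes no other value in $\Omega$, and move towards $\tau$ at $\Omega$-matches. We show that the state stays full and that its realized values in $\Omega$ stay $\tau$-open.

No $\mathcal N$-gate is closed, by this invariant, and none is opened, by admissibility. By (‡) and Lemma 3, a new $V$-value can only come from picking a fact $t$ of $\tau$ for an atom $G$ that attacks $V$. All links from $G$ then attack $V$ and so end in $\mathcal N$. Hence this pick opens no gate.

A new match $\theta'$ therefore contains $t$ and agrees with the old match on $X_G$. For $N'\in\mathcal N$, Lemma 4(b) leaves two cases. If $\mathrm{vars}(N')\subseteq X_G$, the $N'$-fact is unchanged. Otherwise $G$ has a link to $N'$ by Claim 1, so $\theta'(N')$, if it is a gate, lies in $c(t)$ and is open in $\tau$.

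Since $\Omega$ is unavoidable, the moves can continue forever. This is impossible. □

**Claim 4.** Let $\tau$ be admissible and falsifying, with an inclusion-minimal set of open gates. Then the gate $\nu(N)$ of step 4 is closed in $\tau$.

*Proof.* Otherwise close it, drop the facts that need it, and extend to a state. By minimality this state realizes a match $\xi$, which is open in $\tau$. Some fact of $\xi$ replaces a fact $t$ of $\tau$ with $\lambda(t)=\nu(N)$, for a link $\lambda$ into $N$. So $\xi$ agrees with $\nu$ on $m_\lambda$.

Put $V^+=V\cup\mathrm{vars}(\mathcal C)$. Starting from $\sigma$, we maintain a full state in which all realized $\Omega$-matches agree with $\xi$ on a set $S\subseteq V^+$ with $\mathrm{cl}(S)=\mathrm{cl}(m_\lambda)$. Initially $S=m_\lambda$. Such matches exist, and they agree with each other on $\mathrm{cl}(m_\lambda)$.

While they differ there from $\xi$, their common fact for some atom $H$ with $\mathrm{vars}(H)\subseteq\mathrm{cl}(m_\lambda)$ conflicts with $\xi(H)$. Pick $\xi(H)$. The state stays full, because $\tau$ is admissible.

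- If $H\notin\mathcal C$, then by (‡) no new $V^+$-value appears, and we keep $S$.
- If $H\in\mathcal C$, then $\mathrm{cl}(m_\lambda)=Z$. All old $\Omega$-matches are destroyed. By (‡) and Lemma 3, all new matches contain $\xi(H)$. We put $S=\mathrm{key}(H)$.

Each atom is treated at most once. In the end, an $\Omega$-match agrees with $\xi$ on $\mathrm{cl}(m_\lambda)$. If $\lambda$ is internal, this set is $Z\supseteq V$. The value of that match is then $\tau$-open, contradicting Claim 3.

If $\lambda$ is external, then $\mathrm{cl}(m_\lambda)=X_\lambda\ne Z$. So no atom of $\mathcal C$ was treated, the value is still $\nu$, and $\nu$ agrees with $\xi$ on $V\cap X_\lambda$.

Let $N'\in M$. If $\mathrm{vars}(N')\subseteq X_\lambda$, then $\nu(N')=\xi(N')$ is open in $\tau$. Otherwise $\lambda$ covers $N'$ through a non-idle link $\kappa$. The fact $t$ agrees with $\nu$ at the positions copied by $\lambda$, and with $\xi$ on its key. By Definition 4, $\kappa(t)$ is defined and equals $\nu(N')$, so this gate is open in $\tau$ as well. Thus $\nu$ is $\tau$-open, again contradicting Claim 3. □

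This completes the proof of Theorem 2. □

## Appendix D: Proof of Theorem 3

Call a finite consistent instance $J$ a *witness* for $D$ if no consistent $J'$ with $J\cap D\subseteq J'\subseteq J\cup D$ satisfies $q$. A falsifying repair is a witness. Conversely, for each witness some repair is such a $J'$. So a falsifying repair exists iff a witness exists. Adding implied foreign keys changes no repair, and these foreign keys are again about $q$.

**One reduction step.** Let $S$ be reducible, and let $(q^-,\Sigma^-)$ result from deleting $\mathcal T$. Only $S$ and atoms of $\mathcal T$ reference $\mathcal T$. A foreign key leaving $\mathcal T$, composed with a link from $S$, uses only key positions of $S$, so the composition belongs to $\Sigma^-$. Both $q^-$ and $\Sigma^-$ ignore the non-key positions of $S$. On consistent instances, $q^-$ is equivalent to $q$.

Obtain $D^-$ from $D$ by deleting the $\mathcal T$-facts, and the $S$-facts $t$ for which some $\mathcal T$-fact $\lambda(t)$ is missing from $D$. Every instance of the smaller schema has this form, as we can add all the facts $\lambda(t)$ to it. So it suffices to show that $D$ has a witness iff $D^-$ has one.

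Let $J$ be a witness for $D$, and let $J^-$ be $J$ without its $\mathcal T$-facts. Suppose a consistent $K$ with $J^-\cap D^-\subseteq K\subseteq J^-\cup D^-$ satisfies $q^-$. For each relation and key value, take the fact of $J\cap D$ if there is one, else that of $K$, else that of $J$. Add the $\mathcal T$-facts $\lambda(t)$ for the $S$-facts $t\in K\cap D^-$.

The result $J'$ is consistent, and $J\cap D\subseteq J'\subseteq J\cup D$. The only facts of $K$ that were displaced are $S$-facts, and their keys remain. So $J'$ satisfies $q^-$, hence $q$, a contradiction. Thus $J^-$ is a witness for $D^-$.

Conversely, let $J^-$ be a witness for $D^-$. We may give its inserted $S$-facts new constants at their non-key positions. Obtain $J$ by adding the $\mathcal T$-facts $\lambda(t)$ for all its $S$-facts. Then $J$ is consistent, and each of its $\mathcal T$-facts outside $D$ contains a new constant.

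So if $J'$ is consistent and $J\cap D\subseteq J'\subseteq J\cup D$, then all $S$-facts of $J'\cap D$ lie in $D^-$. Deleting the $\mathcal T$-facts from $J'$ therefore gives a consistent instance between $J^-\cap D^-$ and $J^-\cup D^-$, which falsifies $q^-$. Thus $J$ is a witness for $D$.

**The irreducible case.** Now let $(q,\Sigma)=(q^*,\Sigma^*)$. The proof of (a)⇒(b) in Appendix A applies unchanged to classical repairs. It remains to obtain a witness from a falsifying state $(W,r)$.

Chase $r$: whenever a referenced key is absent, add one fact with that key and with new, distinct constants elsewhere. The result $C$ may be infinite. It has no conflicts and satisfies $\Sigma$.

*Every added fact of a gate atom contains a new constant.* Otherwise all its values were copied, through key positions, from the key of a fact referenced by some $t\in r$. This copying is an implied foreign key, so the added fact is some $\lambda(t)$. But all such facts are already in $r$. In particular, $C$ has no gate outside $W$.

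*$C$ falsifies $q$.* A match $\theta$ must use an added fact. Foreign keys copy only between positions that hold the same term of $q$. So whenever $\theta$ uses a new constant, it also uses the fact that introduced it. Hence $\theta$ uses an added fact of an atom that is not a gate atom. Let $\theta(S)$ be the one added last.

The non-key positions of $S$ hold variables occurring once in $S$. Since $S$ is referenced and is not a gate atom, one of them occurs in another atom. Any other atom containing one of them is mapped to the end of a chain of references from $\theta(S)$ through facts added later. These facts belong to the match, so they belong to gate atoms, and the chain is a link. Thus $S$ is reducible, a contradiction.

We now use Rosati's theorem [9]: if a union of conjunctive queries is false in some, possibly infinite, superset of a finite instance that satisfies given inclusion dependencies, then it is false in a finite such superset.

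Apply this to $r$ and to the disjunction of $q$ with all gates outside $W$. In the resulting finite instance keep one fact per block, retaining $r$. No key value disappears, so we obtain a finite consistent $J\supseteq r$ that falsifies $q$ and has no gate outside $W$. By the last paragraph of Appendix A, $J$ is a witness. □
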